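# Sixteen Histogram Matchings: Realizing Every Factor of a Mixing Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a fixed cascade of fifteen convolutions and sixteen histogram matchings and determine everything it can do to a mixing texture. Consider a real stationary field on $\mathbb Z^d$ whose law is atomless and ergodic under the horizontal shift, for instance any nonconstant mixing field. For every measurable translation-equivariant transformation of this field, there are sixteen one-dimensional target distributions for which the cascade equals that transformation almost surely. The cascade has a single channel, each matching applies one nondecreasing curve to all pixels, and the filters depend only on $d$. In particular, the textures it synthesizes from white noise are exactly the Bernoulli fields. The curves may jump and some filters have infinite support, and neither feature can be avoided in general. Smooth, strictly increasing curves suffice for approximation in probability. If the depth may grow, such approximation is also possible with almost any one invertible $3\times\dots\times3$ filter and its inverse.

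**Keywords** Histogram matching · Quantile transform · Texture synthesis · Superposition theorem · Bernoulli fields

## I. Introduction

Histogram matching sends a scalar source $S$ to a target $T$ through the curve $R=F_T^{-1}\circ F_S$. For images, the pixels are pooled into one histogram and the same curve is applied to each of them. Harar, Elbrächter, Dörfler and Johnson [1] obtain good results by chaining such steps in several representations of an image. They also point out that the statistical meaning of this pooled use is not understood. Texture synthesis has relied on the same operation, interleaved with linear filters, since Heeger and Bergen [2].

Stationary random fields are a natural setting for this question, because the pooled histogram of an ergodic field converges to the law of one pixel. We ask which joint distributions can be reached by filtering and histogram matching.

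One restriction is evident: both operations commute with translations. One might expect many more, since a matching step controls only a function of one variable and cannot reverse the order of two pixel values. We show that for mixing inputs there is no other restriction, and that sixteen steps always suffice.

## II. Related Work

The marginals of all linear filter responses determine a distribution, which motivates the texture model of [3]. For a fixed filter bank, marginals were found insufficient as descriptors and were supplemented by joint statistics [4]. Our question is different. We treat the target histograms as free parameters, which need not be those of an exemplar.

In finite dimensions, coordinatewise curves interleaved with rotations underlie Gaussianization [5] and iterative distribution transfer [6]. Such flows approximate regular distributions as the depth grows [7], and their scaling with the dimension is studied in [8]. Approximation theorems for related architectures appear in [9], [10]. These results treat the coordinates separately and do not address pooled curves on an infinite lattice.

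For time-invariant systems, approximation theorems use a growing bank of filters [11] or of parallel branches [12]. For convolutional networks, they use a growing number of channels [13] or growing depth on a finite grid [14]. The latter is closest to our architecture. It shows that non-residual networks with its fixed activation need two channels.

Exact representation by finitely many univariate functions goes back to Kolmogorov [15]. We borrow the idea of interleaving digits from the Cantor-set versions of his theorem [16]. Storing information in a small perturbation of a coarse value also appears in [9], and our markers and towers are standard in ergodic theory [17], [18]. With an arbitrary outer function, digit interleaving alone would solve our problem. The difficulty is that every curve must be monotone and no second channel is available.

## III. Our Contribution

Our main result, Theorem VI.6, is an exact superposition theorem for equivariant maps of infinitely many variables. For an atomless field that is ergodic under the horizontal shift, every such measurable map is almost surely a single-channel cascade of sixteen nondecreasing curves and fifteen explicit filters. Combined with Ornstein's theory, this characterizes the textures obtainable from noise.

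We also prove two approximation results with smooth, strictly increasing curves. The first has the same assumptions and depth. The second has unbounded depth, uses one generic small filter and its inverse, and assumes only that the input almost surely does not have horizontal period two.

These are statements about expressive power. We make no claim of numerical stability, and none about convergence of the algorithm in [2].

## IV. Description of the Method

Fix $d\ge1$ and let $P$ be the law of a stationary field $X$ on $\Omega=\mathbb R^{\mathbb Z^d}$. Write $(\tau_v\omega)_w=\omega_{v+w}$, and let $\tau=\tau_{e_1}$ be the horizontal shift.

An *observable* is a measurable function $f\colon\Omega\to\mathbb R$. The field $(f\circ\tau_v)_v$ is called a *factor* of $X$, and every measurable translation-equivariant transformation of $X$ has this form. The input itself corresponds to $x(\omega)=\omega_0$.

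A *filter* is an operator
$$Lf=\sum_v k_v\,f\circ\tau_v,\qquad \sum_v|k_v|<\infty .$$
It is *finite* if only finitely many $k_v$ are nonzero. A *curve* is a nondecreasing function $g\colon\mathbb R\to[-\infty,\infty]$, acting by $f\mapsto g\circ f$. A *cascade* is a composition
$$g_{n+1}\circ L_n\circ g_n\circ\dots\circ L_1\circ g_1 .$$
We require each curve to be almost surely finite on its input, and to be bounded if an infinite filter follows it. All sums therefore converge.

For exact representation we assume:

**(E)** The law $P$ has no atoms, and $\tau$ is ergodic.

This holds for every nonconstant mixing field. It concerns the law of the whole field, so individual pixels may be discrete.

The construction first gathers the whole configuration into the digits of each pixel. Since neighbors then carry redundant information, the pixels at a set of markers can be erased and rewritten in a new order. A marker next broadcasts a message along its row, from which the other pixels recover their desired values. Finally, the markers are repaired.

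## V. Algorithms

### A. Fixing the Filters

Let $p_m$ be obtained by reading the binary digits of $m$ in base four. This is the Moser–de Bruijn sequence $0,1,4,5,16,\dots$. Separating even and odd binary digits shows that
$$\text{every integer } n\ge0 \text{ equals } p_m+2p_i \text{ for exactly one pair }(m,i). \tag{1}$$
Enumerate $\mathbb Z^d$ as $v_0=0,\ v_1=-e_1,\ v_2,\dots$ and define
$$\Lambda f=f-\sum_{m\ge1}3^{-p_m}f\circ\tau_{v_m},\qquad Kf=f-\tfrac13 f\circ\tau^{-1},\qquad Df=f-3f\circ\tau^{-1}.$$
Both $\Lambda$ and $K$ differ from the identity by a filter of $\ell^1$ norm less than one, so they have inverse filters. In order of application, our filters $L_1,\dots,L_{15}$ are
$$\Lambda;\quad K,K^{-1};\quad \Lambda;\quad K,K^{-1};\quad K^{-1},D,D;\quad K^{-1},D,D;\quad K,K^{-1};\quad \Lambda^{-1}. \tag{2}$$

> **Algorithm 1: Histogram Cascade**
>
> **Input:** a stationary field $X$ and scalar targets $T_1,\dots,T_{16}$.
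>
> For $l=1,\dots,16$:
> 1. Let $F$ be the distribution function of one pixel of $X$.
> 2. Replace every $X_v$ by $F_{T_l}^{-1}(F(X_v))$.
> 3. If $l<16$, apply the filter $L_l$.
>
> **Output:** the resulting field.

Here $F^{-1}(p)=\inf\{t:F(t)\ge p\}$.

### B. Recovering Curves from Histograms

Write $h\preceq f$ if, outside a null set, $f(\omega)\le f(\omega')$ implies $h(\omega)\le h(\omega')$. Equivalently, $h=g\circ f$ almost surely for a curve $g$, for example $g(t)=\sup\{h(\omega):f(\omega)\le t\}$. If $h$ is bounded, $g$ can be chosen bounded.

Every such step is a histogram matching, even in the presence of duplicate values.

**Lemma V.1.** *If $h\preceq f$, then $h=F_h^{-1}(F_f(f))$ almost surely.*

*Proof.* Write $h=g\circ f$. Since $\{f\le s\}\subseteq\{h\le g(s)\}$, we have $F_h^{-1}(F_f(s))\le g(s)$. If the inequality is strict, some rational $q<g(s)$ satisfies $P(h\le q)\ge P(f\le s)$. As $\{h\le q\}\subseteq\{f<s\}$, this gives $P(h>q,\ f\le s)=0$.

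For fixed $q$, let $J_q$ be the set of such $s$. The event $\{f\in J_q\}$ is covered by countably many of the nested null events $\{h>q,\ f\le s\}$, $s\in J_q$. Taking the union over $q$ finishes the proof. ∎

## VI. Mathematical Considerations

We will show that, under (E), the filters (2) lead from $x$ to any observable. Write
$$f\xrightarrow{L_1,\dots,L_n}h$$
if some cascade with these filters sends $f$ to $h$ almost surely. Arrows can be concatenated, since adjacent curves merge. Replacing each curve $g$ by $t\mapsto-g(-t)$ shows that an arrow from $f$ to $h$ gives one from $-f$ to $-h$, with the same filters.

Only countably many null sets occur below. We discard them, together with their translates, without further mention.

**Definition VI.1.** An event $C$ is a *cut* of $f$ if $\omega\in C$ and $f(\omega')\ge f(\omega)$ imply $\omega'\in C$. The *rational cuts* are the events $\{f>q\}$, $q\in\mathbb Q$.

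A countable family of cuts is *complete on $B$* if, whenever $\omega,\omega'\in B$ and $f(\omega)<f(\omega')$, some member contains $\omega'$ but not $\omega$. For $B=\Omega$ we simply call it complete.

We say that $f$ *separates* an event $A$ if
$$\inf\{|f(\omega)-f(\omega')|:\omega\in A,\ \omega'\notin A\}>0 .$$

Three elementary facts will be used repeatedly.

- **(F1)** If $C_i$ are cuts of $f$ and $\varepsilon_i>0$ are summable, then $\sum_i\varepsilon_i\mathbf 1_{C_i}\preceq f$. If the cuts are complete on $B$, this sum and $f$ induce the same order on $B$.
- **(F2)** The events separated by $f$ form an algebra. If $f$ is bounded, they belong to the algebra generated by its rational cuts. To see this, divide the range into finitely many short intervals.
- **(F3)** If $s$ takes finitely many values and $f$ separates its level sets, then $|s(\omega)-s(\omega')|\le \kappa|f(\omega)-f(\omega')|$ for some constant $\kappa$.

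For a sequence of events $C_0,C_1,\dots$, let $\langle C_i\rangle$ be the countable algebra generated by all their translates. The *code* of the sequence is
$$\varphi=\sum_{i\ge0}3^{-2p_i}\mathbf 1_{C_i}.$$

**Lemma VI.2 (Gathering).** *Let $\varphi$ be the code of $(C_i)$.*

*(a) We have $|\Lambda\varphi|\le 3/2$. The observable $\Lambda\varphi$ separates every event of $\langle C_i\rangle$ and has a complete family of cuts in this algebra. Both $C_0$ and $C_0\setminus\tau C_0$ are among its cuts.*

*(b) The observable $K\varphi$ separates every $C_i$ and every $\tau C_i$.*

*Proof.* By (1), the expansion of $\Lambda\varphi$ has exactly one indicator with coefficient $\pm3^{-n}$ for each $n\ge0$. This gives the bound. Using $-\mathbf 1_A=\mathbf 1_{A^c}-1$, we obtain
$$\Lambda\varphi=\text{const}+\sum_{n\ge0}3^{-n}\mathbf 1_{G_n},$$
where the $G_n$ list, up to complementation, all translates of the $C_i$. In particular, $G_0=C_0$ and $G_1=(\tau C_0)^c$.

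If $G_n$ is the first event that distinguishes $\omega$ from $\omega'$, and $\omega'\in G_n$, then
$$\Lambda\varphi(\omega')-\Lambda\varphi(\omega)\ge3^{-n}-\sum_{j>n}3^{-j}=\tfrac12\,3^{-n}.$$
Thus every $G_n$ is separated and the order is lexicographic. The cuts defined by finite initial strings form a complete family, and they include $G_0$ and $G_0\cap G_1$. For (b), apply the same estimate to the terms with $m\le1$. ∎

The next lemma overcomes monotonicity on a set that contains no two horizontal neighbors.

**Lemma VI.3 (Rewriting).** *Let $\mathcal A$ be a countable translation-invariant algebra, and let $B\in\mathcal A$ satisfy $B\cap\tau B=\emptyset$. Suppose that $B$ is a cut of both $h$ and $h'$, and that*

1. *$h$ is bounded and separates $A\setminus B$ for every $A\in\mathcal A$;*
2. *$h'\preceq h$ on $\Omega\setminus B$;*
3. *$h'$ has a family of cuts in $\mathcal A$ that is complete on $B$.*

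*Then $h\xrightarrow{K,K^{-1}}h'$.*

*Proof.* Let $\varphi$ be the code of $C_0=B$ followed by the cuts $B\cup\{h>q\}$, $q\in\mathbb Q$. Then $\varphi\preceq h$. It is constant on $B$, is strictly smaller elsewhere, and induces the same order as $h$ off $B$.

By (F2), every $A\setminus B$ lies in the algebra generated by these cuts. Since $B\cap\tau B=\emptyset$,
$$A=(A\setminus B)\cup\tau\big((\tau^{-1}A)\setminus B\big). \tag{3}$$
Lemma VI.2(b) now shows that $K\varphi$ separates all of $\mathcal A$.

Let $A_j\subseteq B$ be the cuts from assumption 3, intersected with $B$. Each $K\mathbf 1_{A_j}$ has finitely many level sets, all in $\mathcal A$. Let $\kappa_j$ be its constant from (F3) with respect to $K\varphi$. Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j(1+\kappa_j)\le1$ and put
$$\psi=\varphi+\sum_j\varepsilon_j\mathbf 1_{A_j}.$$
The increments of $K\psi-K\varphi$ are bounded in absolute value by those of $K\varphi$. Hence $K\psi\preceq K\varphi$. A curve therefore turns $K\varphi$ into the bounded observable $K\psi$, and $K^{-1}$ gives $\psi$.

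Finally, $\psi$ orders $B$ as $h'$ does, orders the complement as $h$ does, and places $B$ above the complement. Thus $h'\preceq\psi$. ∎

We now describe the message sent by a marker. Assume that $\tau$ is ergodic, and let $f$ be an observable with values in $[0,1]$. Set
$$f_0=0,\qquad f_n=\sum_{k=1}^n3^{-k}f\circ\tau^k\in[0,\tfrac12].$$
Enumerate the pairs $(n,q)$ with $n\ge1$ and $q\in\mathbb Q$ as $(n_i,q_i)$, $i\ge1$, and define
$$E_i=\{f_{n_i}>q_i\},\qquad \gamma=1+\sum_{i\ge1}5^{-i}\mathbf 1_{E_i}\in[1,\tfrac54]. \tag{4}$$
These objects depend on $f$ only.

Given an event $Z$ of positive probability, let
$$N(\omega)=\min\{n\ge0:\tau^{-n}\omega\in Z\},\qquad z(\omega)=\tau^{-N(\omega)}\omega .$$
By ergodicity, $N$ is almost surely finite. Put
$$w=3^{-N}\gamma(z),\qquad u[f,Z]=Kw .$$

**Lemma VI.4 (Broadcasting).** *The observable $u=u[f,Z]$ has the following properties.*

*(a) It vanishes off $Z$ and takes values in $[1/2,5/4]$ on $Z$.*

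*(b) If $f=1$ on $Z$, then $u\xrightarrow{K^{-1},D,D}f$.*

*(c) If a translation-invariant algebra $\mathcal A$ contains $Z$ and all $E_i\cap Z$, then $u$ has a complete family of cuts in $\mathcal A$.*

*Proof.* (a) Off $Z$, passing from $\omega$ to $\tau^{-1}\omega$ keeps $z$ and lowers $N$ by one, so $Kw=0$. On $Z$ we have
$$u=\gamma-3^{-r}\gamma\circ\tau^{-r}, \tag{5}$$
where $r\ge1$ is the time since the previous visit. The bounds follow.

(b) Since $w$ is bounded, $K^{-1}u=w$. This observable orders points first by decreasing $N$ and then by increasing $\gamma(z)$. Define
$$b_n=\sum_{i:\,n_i=n}25^{-i}\mathbf 1_{E_i}.$$
By (F1), $b_n$ and $f_n$ induce the same order. If $E_i$ distinguishes two points, their values of $\gamma$ differ by at least $\frac34 5^{-i}$. Consequently,
$$\sum_n|b_n(\omega)-b_n(\omega')|\le\tfrac13|\gamma(\omega)-\gamma(\omega')| .$$
Thus $s_n=\gamma+b_1+\dots+b_n$ satisfies $s_n\preceq\gamma$ and $1\le s_n\le3/2$ for all $n\ge0$. Let
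$$w_1=3^Ns_N(z)-2\cdot6^N .$$
On $\{N=n\}$ its values lie in $[3^n-2\cdot6^n,\ \frac32 3^n-2\cdot6^n]$. These intervals are disjoint and decrease with $n$, so $w_1\preceq w$.

Off $Z$ the common message cancels:
$$Dw_1=3^Nb_N(z)-6^N<0 .$$
On $Z$ we have $Dw_1\ge-1+\frac32>0$, because $w_1\ge-1$ there and $w_1\le-\frac12$ everywhere. Hence $Dw_1$ still orders the sets $\{N=n\}$ by decreasing $n$. Within such a set with $n\ge1$, it now orders points by $f_n(z)$.

Next put
$$w_2=3^N\big(f_N(z)-1\big).$$
This equals $-1$ on $Z$ and lies in $[-3^n,-\frac12 3^n]$ on $\{N=n\}$. These intervals are again disjoint and decreasing, so $w_2\preceq Dw_1$. Off $Z$,
$$Dw_2=3^N\big(f_N(z)-f_{N-1}(z)\big)=f(\tau^Nz)=f .$$
On $Z$ we have $Dw_2\ge-1+3=2$, since $w_2\le-1$ everywhere. Therefore $f=\min(Dw_2,1)$.

(c) The function $\gamma\mathbf 1_Z$ is a uniform limit of simple functions with level sets in $\mathcal A$. The same then holds for
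$$w=\sup_{n\ge0}3^{-n}(\gamma\mathbf 1_Z)\circ\tau^{-n}$$
and for $u$. Let $\Gamma=\{1+\sum_i5^{-i}\beta_i:\beta_i\in\{0,1\}\}$. By (5), the values of $u$ lie in the compact set
$$\Gamma^*=\{0\}\cup\Gamma\cup\bigcup_{r\ge1}(\Gamma-3^{-r}\Gamma).$$
For every $n$, each set in this union is covered by $4^n$ intervals of length $5^{-n}$. Thus $\Gamma^*$ has Lebesgue measure zero.

For $t\notin\Gamma^*$, the cut $\{u>t\}$ is unchanged if $u$ is replaced by a sufficiently close uniform approximation. It therefore belongs to $\mathcal A$. A countable dense set of such $t$ gives a complete family. ∎

Part (c) requires membership in an algebra, whereas the events $E_i$ are merely measurable. A form of Lusin's theorem closes this gap.

**Lemma VI.5.** *Let the algebra $\mathcal A$ generate the $\sigma$-field of $\Omega$. Let $E_0,E_1,\dots$ be events with $P(E_0)>0$. There is a decreasing sequence $Z_j\in\mathcal A$ whose intersection $Z$ has positive probability and, up to null sets, satisfies*
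$$Z\subseteq E_0,\qquad E_i\cap Z=A_i\cap Z\quad\text{for suitable }A_i\in\mathcal A .$$

*Proof.* Fix $0<\delta<P(E_0)/4$. For $i,n\ge0$, choose $A_{i,n}\in\mathcal A$ with $P(E_i\triangle A_{i,n})\le\delta2^{-i-n}$. Set
$$Z=A_{0,0}\cap\bigcap_{i,n}(A_{i,n}\triangle A_{i,0})^c ,$$
and let $Z_j$ be the finite partial intersections. Since $Z$ contains $E_0\setminus\bigcup_{i,n}(E_i\triangle A_{i,n})$, we have $P(Z)\ge P(E_0)-4\delta>0$. By Borel–Cantelli, $\mathbf 1_{A_{i,n}}\to\mathbf 1_{E_i}$ almost surely. Hence $E_i$ coincides with $A_{i,0}$ on $Z$. The case $i=0$ gives $Z\subseteq E_0$. ∎

**Theorem VI.6.** *Assume (E). For every observable $y$, there is a cascade with the fifteen filters (2) that sends $x$ to $y$ almost surely. Equivalently, every factor of $X$ is almost surely the output of Algorithm 1 for suitable targets $T_1,\dots,T_{16}$.*

*Proof.* The two formulations are equivalent by Lemma V.1. Constant $y$ is trivial, so suppose that $y$ is not almost surely constant. Neither is $x$, since $P$ is atomless.

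Enumerate the rational cuts of $x$ as $(C_i)$, with $0<P(C_0)<1$. Let $\varphi$ be their code and put
$$c=\Lambda\varphi,\qquad\mathcal A=\langle C_i\rangle,\qquad B=C_0\setminus\tau C_0 .$$
Then $\mathcal A$ generates the $\sigma$-field of $\Omega$, and $B\cap\tau B=\emptyset$. Moreover $P(B)>0$, as otherwise $C_0$ would be $\tau$-invariant. Define $\varphi',c',\mathcal A',B'$ in the same way from $-y$. We build the cascade from its end.

*The last six filters.* Let $f'=1$ on $B'$ and $f'=(c'+2)/4\in[\frac18,\frac78]$ elsewhere. By Lemma VI.2(a), Lemma VI.3 applies to $\mathcal A'$, $B'$, $h=f'$ and $h'=c'$.

Since $P$ is atomless, we can choose $Z'\subseteq B'$ with $0<P(Z')<P(B)$. For $u'=u[f',Z']$ we obtain
$$u'\xrightarrow{K^{-1},D,D}f'\xrightarrow{K,K^{-1}}c'\xrightarrow{\Lambda^{-1}}-y .$$
The first arrow is Lemma VI.4(b). The last holds because $\Lambda^{-1}c'=\varphi'$ and $-y\preceq\varphi'$. Changing signs gives
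$$-u'\xrightarrow{K^{-1},D,D,K,K^{-1},\Lambda^{-1}}y . \tag{6}$$

*The middle three filters.* Put $f=1-u'/2$. It takes values in $[0,1]$, equals $1$ off $Z'$, and satisfies $-u'\preceq f$.

Apply Lemma VI.5 to $\mathcal A$, to $E_0=B\setminus Z'$, and to the events (4) associated with $f$. We obtain $Z=\bigcap_{j\ge1}Z_j\subseteq B\setminus Z'$, and we may assume $Z_j\subseteq B$. For $u=u[f,Z]$, Lemma VI.4(b) gives
$$u\xrightarrow{K^{-1},D,D}-u' . \tag{7}$$

*The first six filters.* Define $h=c$ off $B$, and
$$h=2+\sum_{j\ge1}2^{-j}\mathbf 1_{Z_j}\quad\text{on }B .$$
The $Z_j\in\mathcal A$ are cuts of $h$ and are complete on $B$. Lemmas VI.2 and VI.3 give
$$x\xrightarrow{\Lambda}c\xrightarrow{K,K^{-1}}h . \tag{8}$$

The event $Z=\{h\ge3\}$ is now a cut. Let $\varphi^*\preceq h$ be the code of $Z$ followed by the rational cuts of $h$. Let $\mathcal A^*$ be the algebra generated by the translates of these events, and put $c^*=\Lambda\varphi^*$.

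For $A\in\mathcal A$, the bounded observable $h$ separates $A\setminus B$. By (F2) and (3), we get $\mathcal A\subseteq\mathcal A^*$. Thus $\mathcal A^*$ contains $Z$ and all $E_i\cap Z$. By Lemma VI.4(c), it contains a complete family of cuts of $u$.

By Lemma VI.2(a), $c^*$ separates every event of $\mathcal A^*$ and has $Z$ as a cut. Furthermore, $Z\cap\tau Z=\emptyset$, the event $Z$ is a cut of $u$, and $u$ is constant off $Z$. Lemma VI.3 therefore yields
$$h\xrightarrow{\Lambda}c^*\xrightarrow{K,K^{-1}}u . \tag{9}$$
Concatenating (8), (9), (7) and (6) gives exactly the list (2). ∎

### A. Smooth Curves

Call a curve *regular* if it is smooth, bounded and strictly increasing.

**Proposition VI.7.** *The output of any cascade is a limit in probability of outputs of cascades with the same filters and regular curves. In particular, under (E), sixteen regular curves and the filters (2) approximate every observable in probability.*

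*Proof.* Every curve $g$ is a pointwise limit of regular curves wherever it is finite. Indeed, take a dense sequence of nodes that includes all discontinuities of $g$. Truncate $g$ at $\pm n$, interpolate linearly at the first $n$ nodes, and extend by constants. Then mollify with uniform error at most $1/n$ and add $n^{-1}\tanh$. These approximants are uniformly bounded if $g$ is bounded.

Finite filters and continuous curves preserve convergence in probability. Infinite filters do so along uniformly bounded sequences, because they are bounded operators on $L^1(P)$.

Now replace the curves one at a time, from last to first. At each replacement, the input of that curve is unchanged and all later curves are already regular. The change in the output can therefore be made arbitrarily small in probability. ∎

### B. Using a Single Small Filter

For approximation, the special form of (2) can be traded for depth. Let $V=\{-1,0,1\}^d$ and $Mf=\sum_{v\in V}k_vf\circ\tau_v$. Call $M$ *admissible* if it has an inverse filter and distinct subsets of $V$ have distinct sums of coefficients. The second condition excludes only finitely many hyperplanes.

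**Theorem VI.8.** *Let $M$ be admissible, and let $X$ be any stationary field with $P(\tau^2\omega=\omega)=0$. Every observable is a limit in probability of outputs of cascades with regular curves and with filters in $\{M,M^{-1}\}$. The depth may depend on the observable and on the accuracy.*

*Proof.* Write $Q_s=\{-s,\dots,s\}^d$. Every observable can be approximated in probability by a function $y$ of the pattern $(\xi\circ\tau_v)_{v\in Q_s}$, where $\xi\preceq x$ takes finitely many values. As $s$ grows and $\xi$ is refined, the probability that this pattern has period $2e_1$ within $Q_s$ tends to zero. We may thus assume that $y=0$ on all such patterns. By Proposition VI.7, it suffices to reach this $y$ with arbitrary curves.

Let $\mathbb K$ be the countable field generated by the $k_v$ and the values of $y$. The values of a finite-valued observable $h$ can be made linearly independent over $\mathbb K$ without changing their order. Since the subset sums are distinct, $Mh$ then determines, and is determined by, $(h\circ\tau_v)_{v\in V}$.

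Starting from $\xi$ and repeating this $s+2$ times, we reach an injective function $h_0$ of the pattern on $Q_{s+2}$. We again make its values independent over $\mathbb K$. Consider
$$h_t=h_0+ty,\qquad t\ge0 .$$
For large $t$ we have $y\preceq h_t$.

Let $\Theta_1$ be the finite set of times at which $h_t$ has a tie between points with different values of $y$. Define $\Theta_2$ likewise from $Mh_t$ and $My$. The order of $h_t$ is constant on intervals avoiding $\Theta_1$, and that of $Mh_t$ is constant on intervals avoiding $\Theta_2$. Also $0\notin\Theta_1$.

If the two sets are disjoint, we can move between consecutive points of $\Theta_1$ by a curve. We can cross each such point by applying $M$, a curve, and $M^{-1}$. It remains to prove disjointness.

Suppose that $t\in\Theta_1\cap\Theta_2$. The first tie involves patterns $a,b$ on $Q_{s+2}$ with $y(a)\ne y(b)$. The second involves two configurations, whose patterns centered at $v\in V$ we call $a_v$ and $b_v$. Eliminating $t$ gives
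$$\sum_{v\in V}k_v\big(h_0(a_v)-h_0(b_v)\big)=\lambda\big(h_0(a)-h_0(b)\big),\qquad\lambda\in\mathbb K\setminus\{0\}.$$
Compare the coefficients of $h_0(e)$ for patterns $e\notin\{a,b\}$. As subset sums are distinct, $\{v:a_v=e\}=\{v:b_v=e\}$. Thus, for each $v$, either $a_v=b_v$ or $\{a_v,b_v\}=\{a,b\}$. The second alternative occurs for some $v$, because the right-hand side is nonzero.

Since $a$ and $b$ differ within $Q_s$, the two configurations differ within $v+Q_s$. This box lies in $v'+Q_{s+2}$ for every $v'\in V$. Hence the second alternative holds throughout $V$.

Among the three sites $-e_1,0,e_1$, two therefore have the same $a_v$, and then also the same $b_v$. It follows that both $a$ and $b$ have period $e_1$ or $2e_1$. This gives $y(a)=y(b)=0$, a contradiction. ∎

## VII. Use Cases

A field is *Bernoulli* if it is related to an iid field by an invertible factor map. We include constant fields. Write $H(X)\in[0,\infty]$ for the Kolmogorov–Sinai entropy. We use two classical theorems of Ornstein and Sinai, in their versions for $\mathbb Z^d$ [19]:

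- Every factor of a Bernoulli field is Bernoulli.
- If $X$ is nonconstant and mixing and $Y$ is Bernoulli, then $X$ has a factor with the law of $Y$ if and only if $H(Y)\le H(X)$.

### A. Texture Synthesis

**Corollary VII.1.** *Let the input be iid Gaussian noise. A stationary law is the output law of Algorithm 1 for some targets if and only if it is Bernoulli. No other choice of depth or filters enlarges this class. With regular curves, the architectures of Proposition VI.7 and Theorem VI.8 each approximate every stationary law in finite-dimensional distributions.*

*Proof.* The noise satisfies (E) and has infinite entropy, and every cascade output is a factor. The first two claims follow from Theorem VI.6.

For the last claim, let $Y$ be any stationary field. Use the noise at each site $w$ to generate a uniform label and an independent copy $Y^{(w)}$ of $Y$. Each site $v$ selects the $w\in v+Q_n$ with the largest label and outputs $Y^{(w)}_{v-w}$. As $n\to\infty$, any fixed finite set of sites selects a common $w$ with probability tending to one. These factors thus converge to $Y$ in finite-dimensional distributions, and each of them can be approximated in probability. ∎

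The exactly attainable textures include all stationary Gaussian fields with a spectral density, since these are moving averages of noise up to a constant. They also include the plus state of the Ising model at every temperature [20].

### B. Texture Transfer and Whitening

Theorem VI.6 and the second cited theorem immediately give the following.

**Corollary VII.2.** *Let $X$ be nonconstant and mixing, and let $Y$ be Bernoulli. Algorithm 1 can turn $X$ into a field with the law of $Y$ if and only if $H(Y)\le H(X)$. In particular, it can turn $X$ exactly into iid Gaussian noise if and only if $H(X)=\infty$.*

## VIII. Comparisons

We compare our results with what remains possible when their ingredients are changed.

### A. Finite Filters

If all filters are finite and the input is iid, sufficiently distant output pixels are independent. This excludes a Gaussian field with covariance $2^{-\|v\|_1}$, which has a spectral density. Exact universality therefore needs an infinite filter.

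### B. Continuous Curves

Let $d\ge2$ and let the input consist of fair coin flips. By Corollary VII.2, Algorithm 1 produces the low-temperature Ising plus state, whose entropy is at most $\log2$.

Now take any cascade whose curves are real-valued and continuous at almost every input value. By induction, its output is continuous at almost every configuration, since the infinite sums converge uniformly. Van den Berg and Steif [21] proved that the plus state is not such a factor of a finite-valued iid field when the Gibbs measure is not unique. Hence no such cascade produces it, at any depth. Some curve must jump at an atom of its input distribution, as ours may at the cut $Z=\{h\ge3\}$.

### C. Non-ergodic Inputs

Let $X$ be Gaussian noise plus one independent uniform variable $U$, shared by all pixels. Then $y=U$ is a translation-invariant observable with an atomless law.

Both properties propagate backward through any cascade with the filters (2). A curve with atomless output is injective on almost all of its input. If $Lh$ is invariant, then $e=h-h\circ\tau_v$ satisfies $Le=0$. For an infinite filter, $e$ is bounded and vanishes by invertibility. For $K$ and $D$, it has the same law as $3e$ and again vanishes. Thus $h$ is invariant and is a multiple of $Lh$.

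Since $x$ is not invariant, $y$ cannot be reached. Ergodicity therefore cannot simply be dropped from Theorem VI.6.

### D. Symmetric Filters

If $k_v=k_{-v}$, every cascade built from $M$ and $M^{-1}$ commutes with the reflection $v\mapsto-v$. From iid noise it produces only reflection-symmetric laws. Some condition on the coefficients is thus needed in Theorem VI.8.

## IX. Conclusion

For a mixing field, translation equivariance is the only constraint on the measurable transformations produced by filtering and pooled histogram matching. Sixteen matchings and a fixed list of filters realize all of them, provided that jumps and infinite filters are allowed. For approximation, smooth curves suffice, and so does one admissible small filter with its inverse at unbounded depth.

We do not know the smallest possible number of matchings. We also do not know whether exact universality at bounded depth can hold with recursive filters alone.

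## References

[1] P. Harar, D. Elbrächter, M. Dörfler, K. D. Johnson. Redistributor: Transforming empirical data distributions. arXiv:2210.14219, 2022.

[2] D. J. Heeger, J. R. Bergen. Pyramid-based texture analysis/synthesis. *SIGGRAPH*, 1995.

[3] S. C. Zhu, Y. Wu, D. Mumford. Filters, random fields and maximum entropy (FRAME). *Int. J. Comput. Vis.* 27, 1998.

[4] J. Portilla, E. P. Simoncelli. A parametric texture model based on joint statistics of complex wavelet coefficients. *Int. J. Comput. Vis.* 40, 2000.

[5] S. S. Chen, R. A. Gopinath. Gaussianization. *NIPS*, 2000.

[6] F. Pitié, A. C. Kokaram, R. Dahyot. Automated colour grading using colour distribution transfer. *Comput. Vis. Image Underst.* 107, 2007.

[7] C. Meng, Y. Song, J. Song, S. Ermon. Gaussianization flows. *AISTATS*, 2020.

[8] F. Draxler, L. Kühmichel, A. Rousselot, J. Müller, C. Schnörr, U. Köthe. On the convergence rate of Gaussianization with random rotations. *ICML*, 2023.

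[9] F. Koehler, V. Mehta, A. Risteski. Representational aspects of depth and conditioning in normalizing flows. *ICML*, 2021.

[10] A. Álvarez-López, J. Cheng, L. Zhang, Q. Li. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207, 2026.

[11] S. Boyd, L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Trans. Circuits Syst.* 32, 1985.

[12] M. J. Korenberg. Parallel cascade identification and kernel estimation for nonlinear systems. *Ann. Biomed. Eng.* 19, 1991.

[13] D. Yarotsky. Universal approximations of invariant maps by neural networks. *Constr. Approx.* 55, 2022.

[14] T. Lin, Z. Shen, Q. Li. On the universal approximation property of deep fully convolutional neural networks. arXiv:2211.14047, 2022.

[15] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.

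[16] J. Schmidt-Hieber. The Kolmogorov–Arnold representation theorem revisited. *Neural Networks* 137, 2021.

[17] S. Kakutani. Induced measure preserving transformations. *Proc. Imp. Acad. Tokyo* 19, 1943.

[18] M. Keane, M. Smorodinsky. Bernoulli schemes of the same entropy are finitarily isomorphic. *Ann. of Math.* 109, 1979.

[19] D. S. Ornstein, B. Weiss. Entropy and isomorphism theorems for actions of amenable groups. *J. Analyse Math.* 48, 1987.

[20] O. Häggström, J. Jonasson, R. Lyons. Coupling and Bernoullicity in random-cluster and Potts models. *Bernoulli* 8, 2002.

[21] J. van den Berg, J. E. Steif. On the existence and nonexistence of finitary codings for a class of random fields. *Ann. Probab.* 27, 1999.
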